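# Training and Calibrating in One Shot: Private Federated Conformal Prediction Gains Only a Logarithm from Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated conformal prediction calibrates, in a single round, a predictor that the agents already share. We ask what can be done when the predictor must be learned in that same round. Consider $m$ agents with $n$ points each, in dimension $d\ge 32\log(mn)$. We prove that if the messages are locally differentially private, or $O(d)$ bits long, then every distribution-free protocol has excess length at least of order $\min\{1,d/n\}/\log(mn)$ on the Gaussian linear model. For $n\ge d$, one agent alone achieves $d/n$ and pooled data achieve $d/(mn)$. Collaboration is therefore worth at most a logarithm. More generally, if $B$ nats may leak about each data point, the optimal excess length is $(d/n)e^{-2B/d}$, up to a logarithmic factor, until it reaches the pooled rate. Under differential privacy, for large enough $n$ and $m$, we identify the exact order, $d/(n\log m)$. A second round removes the barrier.

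## 1 Introduction

In Federated Learning (FL), $m$ agents hold $n$ data points each and communicate with a central server. We want the server to output a prediction set $\widehat C(X)$ such that, for a new point $(X,Y)$,

$$
\mathbb P\big(Y\in\widehat C(X)\big)\ge 1-\alpha\quad\text{for every data distribution.}\tag{1}
$$

Humbert et al. (2023) obtained (1) with one message per agent, using a quantile of local quantiles, and gave a locally differentially private (LDP) variant. They later showed that the non-private method has the training-conditional accuracy of centralized calibration, up to constants (Humbert et al., 2024).

These results assume that a trained predictor has already been sent to the agents, so the calibration round is at least the second round of the pipeline. If there is only one round in total, the global predictor does not exist until the agents have finished speaking, and they cannot compute its scores. Any one-shot version of full conformal prediction, which Humbert et al. (2023) propose as future work, must deal with this.

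There is reason to be optimistic. In regular parametric models, training alone also takes one round, since averaging local estimators matches pooled accuracy (Zhang et al., 2013). We show that the two tasks nevertheless cannot share a round, even in linear regression, unless the messages can reveal almost as much as a data point itself.

**Contributions.** We require (1) and measure efficiency by the excess of the expected length over the oracle length in the Gaussian linear model. For $n\ge d$, this excess is $O(d/n)$ for one agent alone and $O(d/(mn))$ for pooled data.

- Our main result (Theorem 3.2) concerns all one-shot protocols that leak at most $B$ nats about each point. Their excess is at least of order
$$\frac{d}{n+d}\cdot\frac{e^{-2B/d}}{\log(mn)}.$$
Messages and prediction sets are otherwise arbitrary. The bound covers $\varepsilon$-LDP messages ($B=\varepsilon$) and $b$-bit messages ($B=b\log2$).
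- The bound is tight up to its logarithm (Theorem 3.3). In one round, pooled accuracy costs about $\frac d2\log m$ nats per point. In two rounds, $O(\log(mn))$ nats suffice.
- The logarithmic gain is attainable. For large enough $n$ and $m$, a private one-shot protocol satisfies (1) with excess $O(d/(n\log m))$, which is optimal (Theorem 4.1).

## 2 Background and Related Work

### 2.1 Split Conformal Prediction

Split conformal prediction (CP) builds a score function $s$ from training data and evaluates it on $M$ other points. It returns $\{y:s(x,y)\le\hat q\}$, where $\hat q$ is the $\lceil(1-\alpha)(M+1)\rceil$-th smallest score, or $\infty$ if this rank exceeds $M$.

**Theorem 2.1** (Vovk et al., 2005; Lei et al., 2018). *If the $M$ calibration scores and the test score $S$ are i.i.d. in $[0,\infty]$, then $\mathbb P(S\le\hat q)\ge1-\alpha$.*

As in Lei et al. (2018), we ask for validity under all distributions and compare lengths with an oracle under a model.

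### 2.2 Related Work in Federated Learning and Privacy

Federated CP has been extended to heterogeneous agents (Lu et al., 2023; Plassier et al., 2023; Nguyen et al., 2026; Vejling et al., 2026) and to group-conditional coverage (Wen et al., 2026). In these works, each agent knows the predictor it scores. Locally built sets can also be merged by majority vote, which in general guarantees coverage $1-2\alpha$ (Gasparin and Ramdas, 2024). We know of no earlier lower bound for training and calibrating in the same round.

The closest lower bounds concern interaction in LDP learning (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019; Dagan and Feldman, 2020) and non-interactive refutation (Edmonds et al., 2022). They treat users holding one point each. Our learning problem is least squares, which needs no interaction (Smith et al., 2017), and each agent may hold enough data to learn the model accurately alone. The difficulty comes entirely from (1).

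Several ingredients have known origins. Hiding a perturbation along an unknown direction is due to Diakonikolas et al. (2017), and periodic perturbations appear in Bruna et al. (2021). Our use of Beckner's (1975) inequality is a real-variable analogue of the inner-product extractor of Chor and Goldreich (1988). Logarithmic rates are classical in Gaussian deconvolution (Fan, 1991). There the blur is part of the model, whereas we show that no protocol can avoid it. Section 4 uses deconvolution kernels (Stefanski and Carroll, 1990), the randomized Markov inequality (Ramdas and Manole, 2023), and the certify-or-abstain principle of testable learning (Rubinfeld and Vasilyan, 2023).

## 3 Training and Calibrating in One Round

### 3.1 Setup and Objective

The $N=mn$ data points and the test point are i.i.d. in $\mathbb R^d\times\mathbb R$. In a *one-shot protocol*, agent $j$ computes a message $W_j$ from its own data, private randomness and a public seed $R$ independent of the data. Messages take values in standard Borel spaces. The server computes $\widehat C$ measurably from the *transcript* $(R,W_1,\dots,W_m)$; its own randomness is included in $R$. The protocol is *valid* if it satisfies (1).

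Without a restriction on messages, agents could send their data sets. We impose the following weak one.

**Definition 3.1** (Leakage). A protocol has *leakage* $(B,\delta)$ if the following holds for every agent $j$. Whenever the seed and all but one of the agent's points are fixed, there is a measure $\mu$ of total mass at most $e^B$ such that

$$\mathbb P(W_j\in A)\le\mu(A)+\delta$$

for every measurable $A$ and every value of the remaining point.

For $\delta=0$, this is a bound on maximal leakage (Issa et al., 2020), one point at a time. There are two main examples.

- A protocol is $(\varepsilon,\delta)$-LDP if each message is $(\varepsilon,\delta)$-differentially private with respect to changing one local point. It has leakage $(\varepsilon,\delta)$: take for $\mu$ the law of the message at any fixed point, multiplied by $e^\varepsilon$.
- A protocol with $b$-bit messages has leakage $(b\log2,0)$: take the counting measure.

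Let $\varphi$ be the standard normal density, $z$ its quantile of order $1-\alpha/2$, and $\lambda=\varphi(z)$. For $\|\theta\|\le1$, let $P_\theta$ be the law of

$$X\sim\mathcal N(0,I_d),\qquad Y=\theta\cdot X+\xi,\qquad \xi\sim\varphi\text{ independent of }X.\tag{2}$$

The oracle interval $\theta\cdot X\pm z$ has length $2z$. Fix any $T\ge2z+1/\lambda$ and write $\ell(S)=\min\{|S|,T\}$, where $|S|$ is Lebesgue measure. The *excess length* of a protocol is

$$\mathcal E=\sup_{\|\theta\|\le1}\mathbb E_{P_\theta}\big[\ell(\widehat C(X))\big]-2z .$$

The cap $T$ only strengthens lower bounds. Some cap is needed for upper bounds: under $(\varepsilon,0)$-LDP, validity at point masses forces every $y$ to be included with probability at least $(1-\alpha)e^{-\varepsilon N}$.

Throughout, $L=\log N$, and we assume

$$d\ge32L\quad\text{and}\quad N\ge N_0.$$

The positive constants $c,C,C_i,N_0$ depend only on $\alpha$ and $T$, and in Section 4 also on $\varepsilon$.

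### 3.2 Main Contribution: A Lower Bound for All Protocols

**Theorem 3.2.** *Let $0\le B\le dL$ and*

$$\rho=\frac d{n+d}\cdot\frac{e^{-2B/d}}{\log(mn)} .$$

*There is a symmetric noise density $\varphi_\omega$, given in (4), with the following property. Let $Q_\theta$ be the model (2) with $\xi\sim\varphi_\omega$. If a one-shot protocol with leakage $(B,\delta)$ has coverage at least $1-\alpha-\beta$ under every $Q_\theta$, $\|\theta\|\le1$, then*

$$\mathcal E\ge c\rho-\frac{\beta+N\delta}{\lambda}.$$

*In particular, every valid one-shot protocol with leakage $(B,N^{-6})$ has $\mathcal E\ge c\rho/2$.*

The proof is in Appendix A.1, and the idea is as follows. For $n\ge d$, an agent knows $\theta$ only up to an error $\sqrt{d/n}$, so it sees each $\xi$ blurred by that amount. The server knows $\theta$ much better, but it does not see $X$. A ripple of frequency $\omega$ in the noise density is therefore damped by roughly $\exp(-\omega^2d/(2n))$. It becomes undetectable when $\omega^2$ is a large multiple of $(n/d)\log N$. Yet such a ripple can lengthen the oracle interval by order $\omega^{-2}$, so a valid protocol must pay this amount even on Gaussian data.

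**Particular cases.** For $B\le d\le n$, the bound is of order $d/(n\log(mn))$, which centralized split CP achieves with $n\log(mn)$ points. For $B\le d$ and $n\le d$, it is of order $1/\log(mn)$, even when $mn$ is far larger than $d$.

**Scope.** Validity is used only on well-specified linear models with a known covariate law, so public unlabeled data do not help. Shuffling or securely aggregating LDP messages does not help either, since both are post-processing.

### 3.3 Upper Bound on the Excess Length

Our protocols share one local estimator. Given a batch of $k$ points, a starting value $\|\theta_0\|\le1$ and a noise level $\sigma$, let

$$
\mathrm{Step}(\theta_0)=\theta_0+\frac1k\sum_{i=1}^k\mathrm{clip}\big(X_i(Y_i-\theta_0\cdot X_i)\big)+\sigma G .\tag{3}
$$

Here clip is the projection onto the ball of radius $32\sqrt{dL}$. The letters $G,G',\dots$ always denote fresh standard Gaussian variables of the appropriate dimension. We write Proj for the projection onto the unit ball, and set

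$$\mathcal W=\{(x,y):\|x\|^2\le5d,\ |y|\le6\sqrt L\}.$$

The first protocol sends local residuals together with noisy covariates. From these, the server recovers the residuals of the global model up to Gaussian noise of known variance.

> **Algorithm 1** (parameter $\tau\in(0,1]$)
>
> 1. Agent $j$ sends $\theta_j=\mathrm{Step}(0)$, computed on $\lfloor n/2\rfloor$ points with $\sigma=n^{-1/2}$. Let $\bar\theta_j=\mathrm{Proj}(\theta_j)$.
> 2. For each other point $(x,y)$, it sends $(\tilde x,\tilde r)=(x+\tau G,\ y-\bar\theta_j\cdot x+G'/N)$ if $(x,y)\in\mathcal W$, and a symbol $\bot$ otherwise.
> 3. The server computes $\hat\theta=\frac1m\sum_j\theta_j$ and $V_j=\tau^2\|\bar\theta_j-\hat\theta\|^2+N^{-2}$. Let $V$ be the $\lceil m/2\rceil$-th smallest $V_j$. Only agents with $V_j\le V$ are kept.
> 4. A pair from agent $j$ receives the score $|\tilde r+(\bar\theta_j-\hat\theta)\cdot\tilde x+\sqrt{V-V_j}\,G''|$, and $\bot$ receives the score $\infty$.
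> 5. The server applies split CP to these scores. The test score is $|y-\hat\theta\cdot x+\sqrt V\,G|$ on $\mathcal W$ and $\infty$ elsewhere.

**Theorem 3.3.** *Let $n\ge d$ and $B\ge C_0L$. There is a valid one-shot protocol with leakage $(B,N^{-6})$ and*

$$\mathcal E\le C\,\frac dn\Big(e^{-2B/d}+\frac1m\Big).$$

*There is also a valid two-round protocol with $\mathcal E\le Cd/(mn)$. In it, each point is used in one message only, and each message has leakage $(C_0L,N^{-6})$ for fixed earlier communication.*

The proof is in Appendix A.2. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over valid one-shot protocols with leakage $(B,N^{-6})$. For $n\ge d$ and $C_0L\le B\le\frac d2\log m$, the two theorems give

$$\frac{c}{\log(mn)}\cdot\frac dn\,e^{-2B/d}\ \le\ \mathcal E^*\ \le\ C\,\frac dn\,e^{-2B/d}.$$

Pooled accuracy thus requires $B\ge\frac d2\log(cm/L)$, and $B=\max\{C_0L,\frac d2\log m\}$ suffices. This is about the information needed to describe every coordinate of a covariate to precision $m^{-1/2}$.

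### 3.4 Conditional Coverage

The same barrier applies to training-conditional guarantees, and it holds with high probability.

**Proposition 3.4.** *In the setting of Theorem 3.2, suppose instead that, under every $Q_\theta$, the coverage given the transcript is at least $1-\alpha$ with probability at least $1-\beta$. Then, under some $P_\theta$,*

$$\mathbb E\big[\ell(\widehat C(X))\mid\text{transcript}\big]\ge2z+c\rho$$

*with probability at least $1-\beta-N\delta-N^{-6}$.*

This is also proved in Appendix A.1.

## 4 The Optimal Rate under Differential Privacy

Fix $\varepsilon\in(0,1]$. Theorem 3.2 leaves room for a logarithmic gain over a single agent, and we now attain it.

The server averages signed votes of the local models, chosen to undo the blur on Gaussian data. On other data this average may be negative, so its mean does not control miscoverage. Its square does. An agent can estimate the mean of that square without hearing from the others, by training two independent local models. Set

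$$k=\Big\lfloor\frac{n-1}4\Big\rfloor,\quad h^2=\frac d{n\log m},\quad\Omega=\frac1{19h},\quad b_\pm=z\pm C_1h,\quad s(x)^2=\Big(1-\frac1L\Big)\frac{\|x\|^2}k .$$

Let $Z$ have density proportional to $(\sin(u/4)/u)^4$. It has finite variance, and its characteristic function $\chi$ vanishes outside $[-1,1]$. The vote of a model $\vartheta$ at $(x,y)\in\mathcal W$ is

$$\psi_\pm(x,y;\vartheta)=1-\int_{-\Omega}^{\Omega}\frac{\sin(b_\pm t)}{\pi t}\,\chi(t/\Omega)\,e^{s(x)^2t^2/2}\cos\big(t(y-\vartheta\cdot x)\big)\,dt .$$

Outside $\mathcal W$, put $\psi_\pm=1$. Let $A=CLm^{1/24}$, which will bound $|\psi_\pm|$, and let $\eta=C_2A^2/\sqrt m$.

> **Algorithm 2**
>
> 1. From four disjoint batches of size $k$, agent $j$ computes two independent copies $\theta_j,\theta_j'$ of $\mathrm{Step}(\mathrm{Proj}(\mathrm{Step}(0)))$, with $\sigma=C_3\sqrt d\,L/n$.
> 2. It takes one unused point $(x,y)$. It sends $\theta_j$ and the two products $\psi_\pm(x,y;\theta_j)\,\psi_\pm(x,y;\theta_j')$, each with added Laplace noise of scale $4A^2/\varepsilon$.
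> 3. The server averages the noisy products into $\widehat M_\pm$, and forms $\hat g_\pm=\frac1m\sum_j\psi_\pm(\cdot\,;\theta_j)$.
> 4. Unless $\widehat M_+\le\alpha-\eta\le\widehat M_-$, it abstains and returns $\mathbb R$.
> 5. Otherwise, it chooses probabilities $w_\pm$ with $w_+\widehat M_++w_-\widehat M_-=\alpha-\eta$. It draws a sign $\varsigma$ with these probabilities and $U$ uniform on $(0,1)$, and returns $\widehat C(x)=\{y:\hat g_\varsigma(x,y)^2<U\}$.

**Theorem 4.1.** *Let $n\ge dL^3$ and $m\ge n^3$. For suitable constants, Algorithm 2 is $(\varepsilon,N^{-6})$-LDP, is valid, and has $\mathcal E\le Cd/(n\log m)$. Hence, by Theorem 3.2, the optimal excess length of valid one-shot $(\varepsilon,N^{-6})$-LDP protocols is*

$$\Theta\Big(\frac d{n\log m}\Big).$$

With a second round and the same privacy, the decay in $m$ becomes polynomial.

**Proposition 4.2.** *If $n\ge dL^3$, there is a valid two-round $(\varepsilon,N^{-6})$-LDP protocol with $\mathcal E\le C(d/(mn))^{1/3}$.*

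We have not optimized this exponent. The two results are proved in Appendices A.3 and A.4.

## 5 Discussion

Calibrating a shared predictor takes one round, and so does training a linear predictor. Merging the two rounds under privacy reduces the effective sample size from $mn$ to at most order $n\log(mn)$. In particular, no one-shot LDP version of full conformal prediction can match its centralized counterpart in this regime. The pretrained predictor assumed by Humbert et al. (2023) cannot be dispensed with.

The results have limits. We assume $d\ge32\log(mn)$ and have not optimized constants. Outside the regime of Theorem 4.1, a logarithmic gap remains for $n\ge d$, and we give no matching upper bound for $n<d$. Exact real-valued statistics can have infinite leakage and are not covered, nor is a trusted aggregator of non-private messages. It would be interesting to know what such an aggregator can achieve with short messages.

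# Appendix

## A Proofs

We use the bound $\mathbb P(|G|>t)\le e^{-t^2/2}$. We also use the bounds of Laurent and Massart (2000): if $H_k$ is chi-square with $k$ degrees of freedom, then each of the events $H_k\ge k+2\sqrt{kt}+2t$ and $H_k\le k-2\sqrt{kt}$ has probability at most $e^{-t}$. Under $P_\theta$, these give

$$\mathbb P(|Y|>6\sqrt L)\le N^{-9},\qquad\mathbb P(\|X\|^2>5d)\le N^{-32},\qquad P_\theta(\mathcal W^c)\le2N^{-9}.$$

### A.1 Proof of Theorem 3.2 and Proposition 3.4

Let $a=\min\{1,z\}/4$. Let $\omega$ be the smallest number with $\omega\ge(128\pi e^4/\rho)^{1/2}$ and $\sin(\omega z)=1$. Since $1/\rho\ge L(n+d)/d$,

$$\max\{n/d,\,64L\}\le\omega^2\le C/\rho .$$

In particular, $\omega$ is large when $N_0$ is. Define

$$\varphi_\omega(r)=\varphi(r)\Big[1-\frac a\omega\big(\cos\omega r-e^{-\omega^2/2}\big)\Big].\tag{4}$$

Since $\int\varphi(r)\cos\omega r\,dr=e^{-\omega^2/2}$, this is a probability density, and $\int\varphi_\omega^2/\varphi\le1+\omega^{-2}$. We first show that it requires longer sets than $\varphi$.

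**Lemma A.1.** *For every Borel set $S\subset\mathbb R$,*

$$\ell(S)-2z\ge\frac a{\omega^2}-\frac1\lambda\Big(1-\alpha-\int_S\varphi_\omega\Big).$$

*Proof.* Let $\tilde\varphi(r)=\varphi(r)(1-\frac a\omega\cos\omega r)$ and $u=(r^2-z^2)/2$. Then

$$\tilde\varphi(r)-\lambda=\varphi(r)\Big(1-e^u-\frac a\omega\cos\omega r\Big).$$

Since $|u|\ge\frac z2\big||r|-z\big|$ and $\cos\omega z=0$,

$$|1-e^u|\ge\tfrac12\min\{1,|u|\}\ge a\min\big\{1,\big||r|-z\big|\big\}\ge\frac a\omega|\cos\omega r| .$$

So $\tilde\varphi\ge\lambda$ on $[-z,z]$ and $\tilde\varphi\le\lambda$ elsewhere. Two integrations by parts give $\int_{-z}^z\varphi(r)\cos\omega r\,dr=2\lambda/\omega+O(\omega^{-2})$. Also $\|\varphi_\omega-\tilde\varphi\|_1\le e^{-\omega^2/2}$. For large $\omega$, we obtain

$$\int_S\varphi_\omega-\lambda|S|\le\int_{-z}^z(\tilde\varphi-\lambda)+e^{-\omega^2/2}\le1-\alpha-2z\lambda-\frac{a\lambda}{\omega^2}.$$

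This proves the claim when $|S|\le T$. Otherwise $\ell(S)-2z\ge1/\lambda\ge a/\omega^2+\alpha/\lambda$, which is enough. ∎

From now on, let $q=d/(16L)\ge2$ and $1/p+1/q=1$. Write $\mathcal F_tf(\theta)=\int f(x)e^{-it\theta\cdot x}dx$.

**Lemma A.2.** *For $f\in L^1\cap L^p(\mathbb R^d)$ and $t>0$,*

$$\|\mathcal F_tf\|_q\le\Big(\frac{4\pi^2e}{qt^2}\Big)^{d/(2q)}\|f\|_p .$$

*Proof.* The sharp Hausdorff–Young inequality (Beckner, 1975) states that, for $1<p\le2$,

$$\|\mathcal F_{2\pi}f\|_q\le\big(p^{1/p}/q^{1/q}\big)^{d/2}\|f\|_p .$$

Rescaling $\theta$ multiplies the norm by $(2\pi/t)^{d/q}$. Finally, $p^{q/p}=(1+\frac1{q-1})^{q-1}\le e$. ∎

The factor $1/q$ inside the parenthesis comes from the sharp constant. It is what produces the factor $d$ in the theorem.

The next lemma says that an agent's other points do not locate $\theta$ too well. Let $g_0$ be the uniform density on the unit ball. Consider $n-1$ independent points $v$, of which a fixed subset has law $Q_\theta$ and the rest have law $P_\theta$. Their density is $\Pi_\theta(v)\Lambda_\theta(v)$, where $\Pi_\theta$ is the density of $P_\theta^{\otimes(n-1)}$ and $\Lambda_\theta$ is a product of ratios $\varphi_\omega/\varphi$. Put

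$$g_v(\theta)=g_0(\theta)\,\Pi_\theta(v)\,\Lambda_\theta(v).$$

**Lemma A.3.** *We have $\int\|g_v\|_1\,dv=1$ and $\int\|g_v\|_p\,dv\le\big(e^2(n+d)\big)^{d/(2q)}$.*

*Proof.* The first claim is clear. For the second, we use the maximized likelihood $S(v)=\sup_\theta g_0(\theta)\Pi_\theta(v)$, as in Shtarkov (1987). We have

$$\|g_v\|_p\le S(v)^{1/q}\Big(\int g_0\Pi_\theta\Lambda_\theta^p\,d\theta\Big)^{1/p}.$$

Let $\mathbb E$ denote expectation under the density $g_0(\theta)\Pi_\theta(v)$. Hölder's inequality gives

$$\int\|g_v\|_p\,dv\le\Big(\int S\Big)^{1/q}(\mathbb E\Lambda^p)^{1/p}.$$

Since $\mathbb E\Lambda=1$ and $p-1\le1$, Jensen's inequality gives $\mathbb E[\Lambda\cdot\Lambda^{p-1}]\le(\mathbb E\Lambda^2)^{p-1}$. Moreover $\mathbb E\Lambda^2\le(1+\omega^{-2})^n\le e^d$. Hence $(\mathbb E\Lambda^p)^{1/p}\le e^{d/q}$.

It remains to show that $\int S\le(n+d)^{d/2}$. Write $v=(\mathbf X,\mathbf y)$, with design matrix $\mathbf X$. For $\|\theta\|\le1$,

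$$\|\mathbf y-\mathbf X\theta\|^2+d\ \ge\ \min_{\vartheta}\big\{\|\mathbf y-\mathbf X\vartheta\|^2+d\|\vartheta\|^2\big\}=\mathbf y^\top(I+\mathbf X\mathbf X^\top/d)^{-1}\mathbf y .$$

Integrating over $\mathbf y$ and then over the Gaussian matrix $\mathbf X$ yields

$$\int S\le\|g_0\|_\infty\,e^{d/2}\,\mathbb E\det(I_d+\mathbf X^\top\mathbf X/d)^{1/2}.$$

By Hadamard's inequality, independence of the columns and Jensen's inequality, the expectation is at most $(1+n/d)^{d/2}$. The unit ball contains a cube of side $2/\sqrt d$, so $\|g_0\|_\infty\le(d/4)^{d/2}$. Thus $\int S\le(e(n+d)/4)^{d/2}\le(n+d)^{d/2}$. ∎

Let $\mathbf P_\theta$ and $\mathbf Q_\theta$ be the laws of the transcript when the data come from $P_\theta$ and $Q_\theta$.

**Lemma A.4.** *Every one-shot protocol with leakage $(B,\delta)$ satisfies*

$$\int g_0(\theta)\,d_{\rm TV}(\mathbf P_\theta,\mathbf Q_\theta)\,d\theta\le N\delta+N^{-6}.$$

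*Proof. Step 1: reduction to one point.* Fix the seed. The messages are then independent, so the total variation distance is at most the sum of the distances for the individual agents. For each agent, replace $P_\theta$ by $Q_\theta$ one point at a time.

Consider one of these $N$ replacements, and let $v$ be the agent's other points. Let $K_v(\cdot\mid x,y)$ be the law of the message when the replaced point is $(x,y)$. Let $\Delta(\theta,v)$ be the distance between the images of $P_\theta$ and $Q_\theta$ under $K_v$. By convexity, it suffices to prove

$$\iint g_v(\theta)\,\Delta(\theta,v)\,d\theta\,dv\le\delta+N^{-7}.\tag{5}$$

*Step 2: a Fourier representation.* Fix $v$, and let $\mu$ be given by Definition 3.1. Let $\kappa(w\mid x,y)$ be the minimum of $1$ and the density of the $\mu$-absolutely continuous part of $K_v(\cdot\mid x,y)$. It can be chosen jointly measurable. The measure $K_v(\cdot\mid x,y)-\kappa(\cdot\mid x,y)\mu$ is the positive part of $K_v(\cdot\mid x,y)-\mu$, so it has mass at most $\delta$.

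Let $\gamma$ be the density of $\mathcal N(0,I_d)$, and put $f_{w,y}(x)=\kappa(w\mid x,y)\gamma(x)$. By (4),

$$\Delta(\theta,v)\le e^{-\omega^2/2}+\delta+N^{-9}+\int|J(\theta,w)|\,\mu(dw),\tag{6}$$

where

$$J(\theta,w)=\int_{|y|\le6\sqrt L}\int f_{w,y}(x)\,\varphi(y-\theta\cdot x)\,e^{i\omega(y-\theta\cdot x)}\,dx\,dy .$$

Since $\varphi(r)e^{i\omega r}=(2\pi)^{-1/2}\int\varphi(t-\omega)e^{itr}dt$,

$$|J(\theta,w)|\le\int_{|y|\le6\sqrt L}\int\varphi(t-\omega)\,|\mathcal F_tf_{w,y}(\theta)|\,dt\,dy.\tag{7}$$

*Step 3: bounding each frequency.* For every $y$, we have $\int\|f_{w,y}\|_1\,\mu(dw)\le1$ and $\|f_{w,y}\|_\infty\le(2\pi)^{-d/2}$. The inequality $\|f\|_p\le\|f\|_1^{1/p}\|f\|_\infty^{1/q}$ and Hölder's inequality with respect to $\mu$ give

$$\int\|f_{w,y}\|_p\,\mu(dw)\le\Big(\frac{e^{2B/d}}{2\pi}\Big)^{d/(2q)}.$$

Define

$$I(t,y)=\iint g_v(\theta)\,|\mathcal F_tf_{w,y}(\theta)|\,d\theta\,\mu(dw).$$

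For every $t$, $I(t,y)\le\|g_v\|_1$. For $t\ge\omega/2$, Hölder's inequality in $\theta$ and Lemma A.2 give

$$I(t,y)\le\|g_v\|_p\Big(\frac{8\pi e\,e^{2B/d}}{q\omega^2}\Big)^{d/(2q)}.$$

The range $t<\omega/2$ has weight at most $e^{-\omega^2/8}\le N^{-8}$ under $\varphi(t-\omega)$. By (7),

$$\iint g_v|J|\,d\theta\,d\mu\le12\sqrt L\,\bigg[N^{-8}\|g_v\|_1+\|g_v\|_p\Big(\frac{8\pi e\,e^{2B/d}}{q\omega^2}\Big)^{d/(2q)}\bigg].$$

*Step 4: averaging over $v$.* The last bound does not involve $\mu$. By Lemma A.3 and $q=d/(16L)$, the second term in brackets integrates over $v$ to at most

$$\Big(\frac{8\pi e^3(n+d)\,e^{2B/d}}{q\omega^2}\Big)^{d/(2q)}=\Big(\frac{128\pi e^3}{\rho\,\omega^2}\Big)^{8L}\le N^{-8}.$$

With (6), the left side of (5) is at most $\delta+2N^{-9}+24\sqrt L\,N^{-8}\le\delta+N^{-7}$. ∎

We can now prove the two results. By Lemma A.4, some $\|\theta\|\le1$ satisfies $d_{\rm TV}(\mathbf P_\theta,\mathbf Q_\theta)\le N\delta+N^{-6}$. For a given transcript, let $\mathrm{cov}\in[0,1]$ be the coverage of $\widehat C$ for a test point drawn from $Q_\theta$. The covariate has the same law under $P_\theta$ and $Q_\theta$. Applying Lemma A.1 to $S=\widehat C(X)-\theta\cdot X$ and averaging over $X$ gives, for every transcript,

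$$\mathbb E_X\,\ell(\widehat C(X))-2z\ge\frac a{\omega^2}-\frac{1-\alpha-\mathrm{cov}}\lambda.\tag{8}$$

Under the assumption of Theorem 3.2, cov has mean at least $1-\alpha-\beta$ under $\mathbf Q_\theta$. Its mean under $\mathbf P_\theta$ is therefore at least $1-\alpha-\beta-N\delta-N^{-6}$. Take expectations in (8) and use $a/\omega^2\ge c\rho$. Since $B\le dL$, we have $\rho\ge N^{-4}/2$. Hence the term $N^{-6}$ is absorbed, and so is $N\delta$ when $\delta=N^{-6}$. This proves Theorem 3.2.

For Proposition 3.4, transfer the event $\{\mathrm{cov}\ge1-\alpha\}$ from $\mathbf Q_\theta$ to $\mathbf P_\theta$ and apply (8). ∎

### A.2 Proof of Theorem 3.3

**Lemma A.5.** *Let $\nu=64\sqrt{dL}/(k\sigma)$. The estimator (3) is $(\nu^2/2+\nu\sqrt{12L},\,N^{-6})$-differentially private. Under $P_\theta$, each point is clipped with probability at most $2N^{-20}$. If clipping is omitted, then, with $\widehat\Sigma=\frac1k\sum_iX_iX_i^\top$,*

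$$\mathrm{Step}(\theta_0)-\theta=\frac1k\sum_iX_i\xi_i+(\widehat\Sigma-I)(\theta-\theta_0)+\sigma G.\tag{9}$$

*The three terms are centered and uncorrelated. Their mean squared norms are $d/k$, $(d+1)\|\theta-\theta_0\|^2/k$ and $d\sigma^2$.*

*Proof.* Changing one point shifts the mean of (3) by $\nu'\sigma$ in norm, for some $\nu'\le\nu$. The privacy loss then has law $\mathcal N(\nu'^2/2,\nu'^2)$, which gives the first claim. Clipping requires $\|X\|^2>5d$ or $(Y-\theta_0\cdot X)^2>200L$, and this residual is centered Gaussian with variance at most $5$. The rest is a direct computation. ∎

Suppose first that $B\ge4d$, and run Algorithm 1 with $\tau=e^{4-B/d}$.

*Leakage.* A training point affects the message only through $\theta_j$. Here $\nu^2\le CdL/n\le CL$, so Lemma A.5 gives leakage $(C_0L,N^{-6})$.

Any other point affects only its own report. For $(x,y)\in\mathcal W$ and $\tau\le1$, the density of $\tilde x$ at $u$ is at most

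$$(2\pi\tau^2)^{-d/2}e^{-\|u-x\|^2/2}\le(2\pi\tau^2)^{-d/2}e^{5d/2-\|u\|^2/4}.$$

This envelope has integral $(2e^5/\tau^2)^{d/2}\le e^{3d}\tau^{-d}$. Since $|y-\bar\theta_j\cdot x|\le4\sqrt d$, the densities of $\tilde r$ have an envelope of integral at most $1+8\sqrt d\,N\le N^2$. Adding a unit mass at $\bot$ gives a dominating measure of mass at most $e^{4d}\tau^{-d}=e^B$. Take its product with the law of the rest of the message.

*Validity.* Condition on $\theta_1,\dots,\theta_m$. For a point of $\mathcal W$,

$$\tilde r+(\bar\theta_j-\hat\theta)\cdot\tilde x=y-\hat\theta\cdot x+\tau(\bar\theta_j-\hat\theta)\cdot G+G'/N .$$

The added noise has law $\mathcal N(0,V_j)$ and is independent of the point. After step 4, the $M\ge N/4$ retained scores and the test score are therefore i.i.d., whatever the data distribution. Theorem 2.1 applies.

*Length.* Under $P_\theta$, the protocol agrees, with probability at least $1-4N^{-8}$, with its version without clipping and without the symbol $\bot$. As $\ell\le T$, it suffices to analyze that version. By Lemma A.5, and since projection reduces the distance to $\theta$,

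$$\mathbb E\|\hat\theta-\theta\|^2\le Cd/N,\qquad\mathbb E\|\bar\theta_j-\hat\theta\|^2\le Cd/n .$$

At least half of the $V_j$ are at least $V$, so $\mathbb EV\le C\tau^2d/n+2N^{-2}$.

Let $F$ be the distribution function of $|\xi|$. Given the local models,

$$\hat q=\big(1+\|\hat\theta-\theta\|^2+V\big)^{1/2}F^{-1}(U),$$

where $U$ is a uniform order statistic. Its mean is within $1/M$ of $1-\alpha$ and its variance is at most $1/M$. The function $\min\{F^{-1},T\}$ is bounded, and smooth near $1-\alpha$. So on all of $[0,1]$ it lies below its tangent at $1-\alpha$ plus $C(u-1+\alpha)^2$. Thus $\mathbb E\min\{F^{-1}(U),T\}\le z+C/M$, and

$$\mathbb E\min\{2\hat q,T\}\le2(z+C/N)\big(1+\mathbb E\|\hat\theta-\theta\|^2+\mathbb EV\big)\le2z+C\frac dn\Big(\tau^2+\frac1m\Big).$$

This proves the first claim for $B\ge4d$.

If $B<4d$, use agent 1 only and take $\hat\theta=\bar\theta_1$. The scores no longer involve $\tilde x$, which is not sent. A calibration report then has a dominating measure of mass at most $N^2+1\le e^{3L}$. The same analysis, with $M\ge n/2$, gives $\mathcal E\le Cd/n$. This suffices because $e^{-2B/d}\ge e^{-8}$.

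With two rounds, the server first collects the $\theta_j$ and broadcasts $\mathrm{Proj}(\frac1m\sum_j\theta_j)$. This vector replaces $\hat\theta$ and every $\bar\theta_j$. Again $\tilde x$ is not sent and $V=N^{-2}$, so the same analysis gives $\mathcal E\le Cd/N$. ∎

### A.3 Proof of Theorem 4.1

The assumptions give $\frac34L\le\log m\le L$, $k\ge n/5$ and $1/n\le h^2\le L^{-3}$. Once $C_1$ is fixed, we take $N_0$ large enough that $C_1h\le z/2$.

On $\mathcal W$, we have $s(x)^2\le25d/n$, so $s(x)^2\Omega^2/2\le(\log m)/24$. Since $\Omega\le\sqrt n$, we also have $\int_{-\Omega}^\Omega|\sin(b_\pm t)/t|\,dt\le CL$. Hence $|\psi_\pm|\le A$. For large $N_0$,

$$\sqrt L\,\eta\le CL^{5/2}m^{-5/12}\le m^{-1/3}\le h^2<\alpha.\tag{10}$$

*Privacy.* For $C_3$ large, Lemma A.5 makes each Step $(\varepsilon,N^{-6})$-private. A training point enters only one Step, and everything after it is post-processing. The remaining point changes the two products by at most $4A^2$ in $\ell_1$-norm, so the Laplace noise makes them $\varepsilon$-private.

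*Validity.* Let $P$ be any data distribution, and define

$$g_\pm(x,y)=\mathbb E\,\psi_\pm(x,y;\theta_1),\qquad M_\pm=\int g_\pm^2\,dP .$$

The two local models and the remaining point are independent, so $\mathbb E\widehat M_\pm=M_\pm$. Both $\widehat M_\pm$ and $\hat g_\pm(x,y)$ are averages of $m$ i.i.d. terms, with variances at most $CA^4$ and $A^2$ respectively. For $C_2$ large, and all $(x,y)$,

$$\mathbb E(\widehat M_\pm-M_\pm)^2\le(\eta/4)^2,\qquad\mathbb E\big|\hat g_\pm(x,y)^2-g_\pm(x,y)^2\big|\le\eta/4.\tag{11}$$

Given the messages, the miscoverage is zero if the server abstains. Otherwise, it is at most

$$\sum_\pm w_\pm\int\hat g_\pm^2\,dP\le\alpha-\eta+\sum_\pm\Big|\int\hat g_\pm^2\,dP-\widehat M_\pm\Big| .$$

The right side is nonnegative, and by (11) its expectation is at most $\alpha$. This proves (1).

*Length.* From now on $P=P_\theta$, and we write $r=y-\theta\cdot x$.

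*Step 1: the votes undo the blur.* Consider $\theta_1$ computed without clipping. Let $\theta_0$ be its projected first step, so that $\mathbb E\|\theta_0-\theta\|^2\le Cd/n$. Condition on $\theta_0$, and on the covariates and privacy noise $G$ of the second step. By (9), $x\cdot(\theta_1-\theta)$ is then Gaussian with variance $x^\top\widehat\Sigma x/k$ and mean

$$\mu_x=x\cdot\big((\widehat\Sigma-I)(\theta-\theta_0)+\sigma G\big).$$

The variable $x^\top\widehat\Sigma x$ has the law of $\|x\|^2H_k/k$. So the variance is below $s(x)^2$ with probability at most $e^{-k/(4L^2)}\le N^{-20}$. Put

$$D'_x=-\mu_x+\big(x^\top\widehat\Sigma x/k-s(x)^2\big)_+^{1/2}G',\qquad D_x=D'_x+Z/\Omega .$$

Restoring the clipping, the law of $y-\theta_1\cdot x$ is within $3N^{-19}$, in total variation, of the law of $r+D'_x+s(x)G''$. Averaging the vote over $G''$ cancels the factor $e^{s(x)^2t^2/2}$. By Fourier inversion, the mean vote under the latter law is

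$$\bar g_\pm(x,r)=\mathbb P(|r+D_x|>b_\pm)\in[0,1].$$

Consequently, on $\mathcal W$,

$$\big|g_\pm(x,y)^2-\bar g_\pm(x,r)^2\big|\le12A^2N^{-19}\le N^{-9}.\tag{12}$$

Since $g_\pm=1$ outside $\mathcal W$, it follows that

$$\big|M_\pm-\mathbb E\,\bar g_\pm(X,\xi)^2\big|\le3N^{-9}.\tag{13}$$

For an independent $X\sim\mathcal N(0,I_d)$, Lemma A.5 and $n\ge dL^3$ give

$$\mathbb ED_X^2\le C\Big[\frac{d^2}{n^2}+d\sigma^2+\frac dk\Big(\frac1L+\frac1{\sqrt k}\Big)+\Omega^{-2}\Big]\le Ch^2.\tag{14}$$

*Step 2: the server rarely abstains.* Let $e_\pm(x,r)=|\bar g_\pm(x,r)^2-\mathbf 1\{|r|>b_\pm\}|$. Then $e_\pm(x,r)\le2\,\mathbb P\big(|D_x|\ge\big||r|-b_\pm\big|\big)$, so

$$\int e_\pm\,dr\le8\,\mathbb E|D_x|,\qquad\int e_\pm\,\big||r|-b_\pm\big|\,dr\le4\,\mathbb ED_x^2.\tag{15}$$

By (13)–(15), $|M_\pm-\mathbb P(|\xi|>b_\pm)|\le Ch$, with $C$ independent of $C_1$. The density $\varphi$ is bounded below on $[z/2,3z/2]$. We can thus fix $C_1$ so that $M_+\le\alpha-2h$ and $M_-\ge\alpha+2h$. By (10), (11) and Chebyshev's inequality, the server abstains with probability at most $\eta^2/h^2\le h^2$. This event contributes at most $Th^2$ to $\mathcal E$.

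*Step 3: the length of the returned set.* Suppose the server does not abstain, and put $u=\sum_\pm w_\pm\bar g_\pm^2$. No point outside $\mathcal W$ is included in the set. Given the messages, the expected length at $x$ is therefore

$$\sum_\pm w_\pm\int(1-\hat g_\pm^2)_+\,dy\le\int(1-u)\,dr+\sum_\pm\int_{\{y:(x,y)\in\mathcal W\}}|\hat g_\pm^2-\bar g_\pm^2|\,dy .$$

By (10)–(12), the last sum has expectation at most $C\sqrt L(\eta+N^{-9})\le Ch^2$. For the first term, use the identity

$$\lambda\Big(\int(1-u)\,dr-2z\Big)=\Big(\alpha-\int u\varphi\,dr\Big)+\int\big(\mathbf 1\{|r|>z\}-u\big)(\lambda-\varphi)\,dr,\tag{16}$$

and average it over $x\sim\mathcal N(0,I_d)$.

By (13) and the choice of $w_\pm$, the first term on the right of (16) averages to at most $\eta+3N^{-9}+\sum_\pm|\widehat M_\pm-M_\pm|$. This nonnegative bound has expectation at most $Ch^2$.

For the second term, we have

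$$|\lambda-\varphi(r)|\le\big||r|-z\big|\le\big||r|-b_\pm\big|+C_1h$$

and

$$\big|\mathbf 1\{|r|>z\}-\bar g_\pm^2\big|\le e_\pm+\mathbf 1\big\{\big||r|-z\big|\le C_1h\big\}.$$

By (14) and (15), it averages to at most $C(\mathbb ED_X^2+h\,\mathbb E|D_X|+h^2)\le Ch^2$.

Altogether, $\mathcal E\le Ch^2=Cd/(n\log m)$. The matching lower bound is Theorem 3.2 with $B=\varepsilon$, since $L\le\frac43\log m$. ∎

### A.4 Proof of Proposition 4.2

In the first round, each agent sends $\mathrm{Step}(0)$, computed on $\lfloor n/2\rfloor$ points with the noise level of Algorithm 2. The server broadcasts the average $\hat\theta$.

Let $h=(d/N)^{1/3}$. In the second round, each agent sends the fraction of its other points that lie outside $\hat\theta\cdot x\pm(z+h)$, with Laplace noise of scale $2/(\varepsilon n)$. Each point enters a single private message, so the protocol is $(\varepsilon,N^{-6})$-LDP.

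Given $\hat\theta$, the average $\widehat M$ of these reports is unbiased for the miscoverage $M$ of the interval. Its standard deviation is at most $\eta=C/\sqrt N<\alpha$. The server returns the interval if $\widehat M\le\alpha-\eta$, and $\mathbb R$ otherwise. For every distribution, the miscoverage is at most $\alpha-\eta+\mathbb E|\widehat M-M|\le\alpha$.

Under $P_\theta$, we may again omit clipping. Then $\mathbb E\|\hat\theta-\theta\|^2\le Cd/N$ and $M\le\alpha-ch+C\|\hat\theta-\theta\|^2$. For large $N_0$, we have $\eta\le ch/3$. By the Markov and Chebyshev inequalities, the server returns $\mathbb R$ with probability at most

$$\frac{Cd}{Nh}+\frac{C\eta^2}{h^2}\le Ch .$$

Hence $\mathcal E\le2h+CTh\le Ch$. ∎
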